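# A SHORT CONVERGENCE PROOF FOR HYBRID VARIABLE METRIC PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Parente, Lotito, and Solodov for their inexact variable metric proximal point algorithm, applied to a solvable maximal monotone inclusion in $\mathbb R^n$. It rests on one observation: the unrelaxed step of the algorithm and the exact proximal step lie in a common ball of small relative radius. We keep the original restrictions on the parameters, including uniform spectral bounds and a one-sided summability condition on the metrics. The observation then yields convergence and, when the inverse operator is Lipschitzian at zero, a Q-linear rate in a suitable fixed norm. The original superlinear assertion is false as stated and is corrected. Under the same assumptions, if the regularization parameters tend to infinity and the tolerances to zero, the rate is superlinear exactly when the relaxation parameters tend to one.

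**Key words.** proximal point methods, variable metric, relative error, Fejér monotonicity, rate of convergence

**AMS subject classifications.** 90C30, 90C33, 47H05

## 1. Introduction.

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. We are concerned with the inclusion

$$0\in T(z),\tag{1.1}$$

whose solution set is denoted by $S$. For an iterate $z^k$, a scalar $c_k>0$, and a symmetric positive definite matrix $M_k$, the exact proximal point $p^k$ is defined by

$$z^k-p^k\in c_kM_kT(p^k).\tag{1.2}$$

Taking $M_k=I$ and $z^{k+1}=p^k$ gives the method of Martinet [7] and Rockafellar [10]. The hybrid methods of Solodov and Svaiter [14, 15, 17] solve the subproblem only up to a relative error and then make a correction step.

Parente, Lotito, and Solodov [9] extended the hybrid methods to variable metrics. Their scheme, recalled as Algorithm 3.1, has error tolerances $\sigma_k$ and relaxation parameters $\tau_k$. They prove that it converges [9, Theorem 4.2] if $S\neq\emptyset$ and

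$$M_k\preceq(1+\eta_k)M_{k+1},\qquad \eta_k>0,\qquad \sum_{k=0}^\infty\eta_k<\infty.\tag{1.3}$$

For the rate they also assume that, for some $L_1,L_2>0$,

$$\operatorname{dist}(x,S)\le L_1\|w\|\quad\text{whenever } w\in T(x)\text{ and }\|w\|\le L_2.\tag{1.4}$$

Their rate theorem [9, Theorem 4.4] makes three assertions:

- (A) The rate is linear if the $\sigma_k$ are small and the $c_k$ are large.
- (B) The rate is superlinear if $\sigma_k\to0$ and $c_k\to\infty$.
- (C) If also $M_{k+1}\preceq(1+\eta_k)M_k$, then for any admissible parameters the rate is linear in the norm induced by some $M_{k_0}^{-1}$.

In [9], linear convergence is argued for the distances to $S$, and an R-linear rate for the iterates is inferred from this.

Sections 2–4 prove the convergence theorem, (A) in this R-linear sense, and (C). They do so without the restriction in (A) or the extra hypothesis in (C). Assertion (B) cannot be proved as printed, as Example 5.1 shows. We prove it under the additional hypothesis $\tau_k\to1$. Section 5, which the main proof does not use, shows that this hypothesis is necessary and that (A) holds even Q-linearly in the Euclidean norm.

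The simplification comes from Lemma 2.1. It says that the unrelaxed step $h^k$ of the algorithm satisfies

$$\|z^k-h^k-p^k\|_{M_k^{-1}}\le\frac{2\sigma_k}{1-\sigma_k}\|h^k\|_{M_k^{-1}}.$$

This is an inequality of the form of Rockafellar's relative criterion [10], although with tolerances that need not be summable or less than one. Once it is known, the approximate solutions and the enlargement of $T$ play no further part, and convergence and both rates follow from the same two inequalities. We do not need the two-sided estimates for approximate solutions, the lower bounds on the stepsize, the passage to the limit in the enlargement, or the second proximal subproblem used in [9].

Several ingredients are not new. The descent inequality (2.3) is the usual one for relaxed projections. Testing the enlargement against an exact proximal point is the idea behind the error bounds of [16] and [9, Lemma 4.3]. Eliminating the step length between a descent inequality and an error estimate, as we do in Theorem 4.2, follows [9]. Our rescaling of the metrics is a version of a device of Combettes and Vũ [4, Lemma 2.3].

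The closest later result known to us is that of Shen et al. [13]. It gives linear decrease of the distance to $S$, under a one-sided metric condition, for a related method with prescribed stepsizes. Its contraction factor does not tend to zero, so it gives no superlinear rate. Marcavillaca and Roldán [6] obtain linear rates for inexact warped resolvents with a fixed projection metric. Rockafellar [11, 12] proves Q-linear convergence of proximal iterates under summable tolerances. To our knowledge, the ball argument of Lemma 2.1 and the resulting single treatment of all the assertions are new.

We close with notation and the facts that we take for granted. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $A\preceq B$ means that $B-A$ is positive semidefinite. For symmetric positive definite $N$, we write $\langle x,y\rangle_N=\langle Nx,y\rangle$, with norm $\|\cdot\|_N$ and distance $\operatorname{dist}(\cdot,S)_N$. For $\varepsilon\ge0$, the enlargement of [3] is defined by

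$$v\in T^\varepsilon(y)\iff\langle v-w,y-x\rangle\ge-\varepsilon\quad\text{for all }x\text{ and all }w\in T(x).$$

By maximality, $T^0=T$, the graph of $T$ is closed, and $S$ is closed and convex [1]. We also use Minty's theorem [8]: if $A$ is maximal monotone on a Hilbert space, then $I+A$ is onto and has a single-valued inverse. Applied to $c_kM_kT$ with the inner product $\langle\cdot,\cdot\rangle_{M_k^{-1}}$, it shows that (1.2) has a unique solution.

## 2. Approximate solutions and the exact proximal point.

Fix $z\in\mathbb R^n$, $c>0$, $\sigma\in[0,1)$, and a symmetric positive definite matrix $M$. In this section, $(\cdot\mid\cdot)$ and $|\cdot|$ denote the inner product and norm induced by $M^{-1}$. The approximate solutions admitted in [9] are the triplets $(y,v,\varepsilon)$ with $\varepsilon\ge0$ and

$$v\in T^\varepsilon(y),\qquad |cMv+y-z|^2+2c\varepsilon\le\sigma^2\big(|cMv|^2+|y-z|^2\big).\tag{2.1}$$

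**Lemma 2.1.** *Let (2.1) hold, and let $p$ satisfy $z-p\in cMT(p)$. If $y=z$, then $z\in S$. Otherwise $v\ne0$, and*

$$h:=\frac{\langle v,z-y\rangle-\varepsilon}{\langle Mv,v\rangle}\,Mv$$

*is nonzero and satisfies*

$$|z-h-p|\le\frac{2\sigma}{1-\sigma}\,|h|,\tag{2.2}$$

$$|z-\tau h-x|^2\le|z-x|^2-\tau(2-\tau)|h|^2\qquad\forall x\in S,\ \forall\tau\ge0.\tag{2.3}$$

*Proof.* Put

$$u=cMv,\qquad d=z-y,\qquad e=c\varepsilon,\qquad m=\tfrac12(u+d),\qquad g=(u\mid d)-e.$$

Expanding the square in (2.1) gives

$$g\ge\tfrac12(1-\sigma^2)\big(|u|^2+|d|^2\big)\ge(1-\sigma^2)|m|^2.\tag{2.4}$$

If $d=0$, then $g=-e$, so (2.4) forces $u=0$ and $e=0$. Thus $0\in T^0(z)=T(z)$. If $d\ne0$, then $g>0$. Hence $u\neq0$, and $h=tu$ with $t=g/|u|^2>0$.

Consider the quadratic function

$$\varphi(s):=(s-u\mid s-d)-e=|s-m|^2-|m|^2+g.$$

By (2.4), every $s$ with $\varphi(s)\le0$ lies in the ball $|s-m|\le\sigma|m|$. Both $r:=z-p$ and $h$ are such points:

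- We have $r=cMw$ for some $w\in T(p)$, and $y-p=r-d$. Therefore $\varphi(r)=-c\big(\langle v-w,y-p\rangle+\varepsilon\big)\le0$.
- We have $(u\mid h-d)=g-(u\mid d)=-e$. Therefore $\varphi(h)=(t-1)(-e)-e=-te\le0$.

It follows that $|r-h|\le2\sigma|m|$ and $|h|\ge(1-\sigma)|m|$, which proves (2.2).

For $x\in S$ we have $\langle v,y-x\rangle\ge-\varepsilon$, that is, $(u\mid z-x)\ge g$. Hence $(h\mid z-x)\ge tg=|h|^2$, and (2.3) follows by expanding its left-hand side. ∎

## 3. The algorithm.

The following is [9, Algorithm 3.1].

**Algorithm 3.1.** Fix $z^0\in\mathbb R^n$, $\underline c>0$, $\bar\sigma,\theta\in(0,1)$, and $0<\lambda_l<\lambda_u$. For $k=0,1,\dots$, perform two steps.

**Approximation.** Select $c_k\ge\underline c$, $\sigma_k\in[0,\bar\sigma)$, and a symmetric $M_k$ with $\lambda_lI\preceq M_k\preceq\lambda_uI$. Compute a triplet $(\hat z^k,\hat v^k,\varepsilon_k)$ satisfying (2.1) for $(z,c,\sigma,M)=(z^k,c_k,\sigma_k,M_k)$.

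**Correction.** Terminate if $\hat z^k=z^k$. If not, select $\tau_k\in[1-\theta,1+\theta]$ and put

$$h^k=\frac{\langle\hat v^k,z^k-\hat z^k\rangle-\varepsilon_k}{\langle M_k\hat v^k,\hat v^k\rangle}\,M_k\hat v^k,\qquad z^{k+1}=z^k-\tau_kh^k.$$

The exact solution of (1.2) provides an admissible triplet. By Lemma 2.1, the correction is well defined and termination occurs only at a solution. From now on we assume that the sequence $\{z^k\}$ is infinite, that $S\ne\emptyset$, and that (1.3) holds. No $z^k$ then belongs to $S$, since otherwise (2.3) with $x=z^k$ and $\tau=1$ would give $h^k=0$.

We absorb the numbers $\eta_k$ into the norms by setting

$$\pi_k=\prod_{i\ge k}(1+\eta_i),\qquad Q_k=\pi_kM_k^{-1},\qquad |x|_k=\|x\|_{Q_k}.$$

Then $\pi_k$ decreases to $1$. Inverting (1.3) gives $M_{k+1}^{-1}\preceq(1+\eta_k)M_k^{-1}$, so

$$\lambda_u^{-1}I\preceq Q_{k+1}\preceq Q_k\preceq\pi_0\lambda_l^{-1}I.\tag{3.1}$$

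Thus the norms $|\cdot|_k$ decrease with $k$ and are uniformly equivalent to $\|\cdot\|$. Being monotone and bounded, $\{Q_k\}$ converges to a positive definite matrix $Q$, and so does $\{M_k^{-1}\}$.

Let $r^k=z^k-p^k$, with $p^k$ given by (1.2), and let $\omega_k=2\sigma_k/(1-\sigma_k)$. The sequence $\{\omega_k\}$ is bounded, and $\tau_k(2-\tau_k)\ge1-\theta^2$. Multiplying the norm by a constant does not affect Lemma 2.1, so the lemma and (3.1) give

$$|r^k-h^k|_k\le\omega_k|h^k|_k,\quad\text{and hence}\quad|r^k|_k\le(1+\omega_k)|h^k|_k,\tag{3.2}$$

$$|z^{k+1}-x|_{k+1}^2\le|z^k-x|_k^2-(1-\theta^2)|h^k|_k^2\qquad\forall x\in S.\tag{3.3}$$

## 4. Convergence analysis.

**Theorem 4.1.** *If $S\ne\emptyset$ and (1.3) holds, then every infinite sequence $\{z^k\}$ generated by Algorithm 3.1 converges to a point $\bar z\in S$.*

*Proof.* By (3.3), $\{z^k\}$ is bounded and $h^k\to0$. By (3.2), $r^k\to0$, and therefore

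$$w^k:=c_k^{-1}M_k^{-1}r^k\in T(p^k),\qquad w^k\to0.\tag{4.1}$$

Let $\bar z$ be a cluster point of $\{z^k\}$. It is also a cluster point of $\{p^k\}$, so $\bar z\in S$ because the graph of $T$ is closed. By (3.3), the sequence $|z^k-\bar z|_k$ is nonincreasing. It has a subsequence tending to zero, so $z^k\to\bar z$. ∎

**Theorem 4.2.** *Suppose that (1.4) holds together with the assumptions of Theorem 4.1.*

1. *For every admissible choice of parameters, there are $k_0$ and $\nu\in(0,1)$ such that, with $N=M_{k_0}^{-1}$ and for all $k\ge k_0$,*
$$\|z^{k+1}-\bar z\|_N\le\nu\|z^k-\bar z\|_N,\qquad\operatorname{dist}(z^{k+1},S)_N\le\nu\operatorname{dist}(z^k,S)_N.$$
*In particular, $z^k\to\bar z$ R-linearly in every norm.*
2. *If $c_k\to\infty$, $\sigma_k\to0$, and $\tau_k\to1$, then $z^k\to\bar z$ Q-superlinearly.*

*Proof.* Let $x^k$ be the point of $S$ nearest to $z^k$ in the norm $|\cdot|_k$, and put

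$$D_k=|z^k-x^k|_k,\qquad E_k=|z^k-\bar z|_k,\qquad\alpha_k=\frac{L_1}{\lambda_lc_k}.$$

By (4.1), condition (1.4) applies to $(p^k,w^k)$ for all large $k$, and we consider only such $k$. Since $M_k^{-1}\preceq\lambda_l^{-1}I$, we have $\|M_k^{-1}r^k\|\le|r^k|_k/\sqrt{\pi_k\lambda_l}$, and so

$$\operatorname{dist}(p^k,S)_{Q_k}\le\sqrt{\pi_k/\lambda_l}\;L_1\|w^k\|\le\alpha_k|r^k|_k.\tag{4.2}$$

Now $z^{k+1}-p^k=(r^k-h^k)+(1-\tau_k)h^k$. The triangle inequality, (3.1), (3.2), and (4.2) give

$$D_{k+1}\le\mu_k|h^k|_k,\qquad\mu_k:=|1-\tau_k|+\omega_k+\alpha_k(1+\omega_k).\tag{4.3}$$

Next we use a standard argument for Fejér monotone sequences [1]. By (3.1) and (3.3), $\|z^j-x^k\|\le\sqrt{\lambda_u}\,D_k$ for all $j\ge k$. Taking $j=k$ and $j\to\infty$ gives $\|z^k-\bar z\|\le2\sqrt{\lambda_u}\,D_k$. Hence

$$D_k\le E_k\le CD_k,\qquad C:=2\sqrt{\pi_0\lambda_u/\lambda_l}.\tag{4.4}$$

Let $\{X_k\}$ be either $\{D_k\}$ or $\{E_k\}$. By (4.3), (4.4), and (3.3) with $x=x^k$ or $x=\bar z$, respectively,

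$$X_{k+1}\le C\mu_k|h^k|_k,\qquad X_{k+1}^2+(1-\theta^2)|h^k|_k^2\le X_k^2.$$

Eliminating $|h^k|_k$, we obtain

$$X_{k+1}\le q_kX_k,\qquad q_k:=\frac{C\mu_k}{\sqrt{C^2\mu_k^2+1-\theta^2}}.\tag{4.5}$$

Under the hypotheses of item 2, $\mu_k\to0$. Then $q_k\to0$, which proves that item.

In every case $\{\mu_k\}$ is bounded, so $q:=\sup_kq_k<1$. Choose $\beta>1$ with $\nu:=\beta^2q<1$. The sequences $\{Q_k\}$ and $\{M_k^{-1}\}$ have the same positive definite limit. So for $k_0$ large enough and $N=M_{k_0}^{-1}$,

$$\beta^{-1}|\cdot|_k\le\|\cdot\|_N\le\beta|\cdot|_k\qquad\forall k\ge k_0.$$

Item 1 now follows from (4.5). ∎

For the distances $D_k$, the same proof works with $1$ in place of $C$ and $\tau_k(2-\tau_k)$ in place of $1-\theta^2$. For exact, unrelaxed steps it then gives the factor $\alpha_k/\sqrt{1+\alpha_k^2}$, which is the classical one [10, 5] when $M_k=I$ and $\lambda_l=1$.

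## 5. The role of the relaxation parameter.

We first show that assertion (B) needs a hypothesis on $\tau_k$.

**Example 5.1.** Take $T(z)=z$ on $\mathbb R$, $z^0=1$, $M_k=1$, $\sigma_k=\varepsilon_k=0$, $c_k=k+1$, and $\tau_k=\theta=1/2$. Conditions (1.3) and (1.4) hold, $c_k\to\infty$, and $\sigma_k\to0$. However, $\hat z^k=\hat v^k=z^k/(1+c_k)$ and $h^k=c_k\hat v^k$, so

$$\frac{z^{k+1}}{z^k}=1-\frac{c_k}{2(1+c_k)}\to\frac12.$$

The example also contradicts estimate (4.21) of [9]. The discrepancy arises between (4.13) and (4.17) of that paper, where $\tau_k^2-2\tau_k$ is replaced by $-1$ and a term $(1-\tau_k)^2$ is lost. The extragradient variant of [9, Proposition 3.1] is unaffected, because there $|1-\tau_k|\le\sigma_k$.

The next result shows that the example is typical. The first part of its proof adapts to variable metrics the known fact that the iterates approach their limit along normal directions to $S$; see [11, 2].

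**Proposition 5.2.** *Under the assumptions of Theorem 4.2, let $\rho=\limsup_k(1+\alpha_k)(1+\omega_k)$. Then*

$$\limsup_{k\to\infty}\left|\frac{\|z^{k+1}-\bar z\|}{\|z^k-\bar z\|}-|1-\tau_k|\right|\le2\sqrt{\frac{\lambda_u}{\lambda_l}\left(1-\rho^{-2}\right)}.\tag{5.1}$$

*Consequently:*

1. *If the $\sigma_k$ are sufficiently small and the $c_k$ are sufficiently large, then $z^k\to\bar z$ Q-linearly in the Euclidean norm.*
2. *If $\sigma_k\to0$ and $c_k\to\infty$, then the convergence is Q-superlinear if and only if $\tau_k\to1$.*

*Proof.* Translate so that $\bar z=0$. We claim that $D_k/E_k\to1$. Since $|x^k|_k\le2E_k$, every subsequence has a further subsequence along which $z^k/E_k\to\zeta$ and $x^k/E_k\to\xi$, with $\|\zeta\|_Q=1$.

Fix $x\in S$ and $t>0$. By convexity, $tE_kx\in S$ for large $k$. Applying (3.3) to this point at all iterations from $k$ onward gives

$$|z^k-tE_kx|_k\ge\lim_{j\to\infty}|z^j-tE_kx|_j=\|tE_kx\|_Q.$$

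Divide by $E_k$ and pass to the limit along the subsequence. This gives $\|\zeta-tx\|_Q\ge\|tx\|_Q$, that is, $2t\langle\zeta,x\rangle_Q\le1$. As $t>0$ is arbitrary, $\langle\zeta,x\rangle_Q\le0$ for all $x\in S$, and hence $\langle\zeta,\xi\rangle_Q\le0$. Along the subsequence, therefore, $D_k/E_k\to\|\zeta-\xi\|_Q\ge1$. Since $D_k\le E_k$, the claim follows.

For large $k$, (4.2) and (3.2) give

$$D_k\le(1+\alpha_k)|r^k|_k\le(1+\alpha_k)(1+\omega_k)|h^k|_k.$$

Also, (2.3) with $\tau=1$ and $x=0$ gives $|z^k-h^k|_k^2\le E_k^2-|h^k|_k^2$. Combining these with the claim,

$$\limsup_{k\to\infty}\frac{\|z^k-h^k\|^2}{\|z^k\|^2}\le\frac{\lambda_u}{\lambda_l}\limsup_{k\to\infty}\frac{|z^k-h^k|_k^2}{E_k^2}\le\frac{\lambda_u}{\lambda_l}\left(1-\rho^{-2}\right).$$

Since $z^{k+1}=(1-\tau_k)z^k+\tau_k(z^k-h^k)$ and $0<\tau_k<2$, this proves (5.1).

For small $\sigma_k$ and large $c_k$, the number $\rho$ is close to $1$, so the right-hand side of (5.1) is less than $1-\theta$. Item 1 follows because $|1-\tau_k|\le\theta$. In item 2 we have $\rho=1$, and the right-hand side of (5.1) vanishes. ∎
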